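# WHEN CAN A UNIVERSAL STRATEGY COORDINATE WITH STRANGERS WHO CAN RUN IT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leshno and Sudan showed that in a repeated two-action coordination game, a randomized strategy can eventually coordinate with itself and with any countable set of coordinateable strangers fixed in advance. We ask whether the strangers may also use that strategy as a subroutine. The answer separates their two notions of coordinateability. There is a randomized, necessarily noncomputable, strategy that eventually coordinates with every *uniformly* coordinateable program that may call it, itself included. No strategy does so for every *coordinateable* program that may call it. We also show, without complexity assumptions, that every probabilistic polynomial-time strategy fails with some probabilistic polynomial-time stranger, even though another such strategy coordinates with that stranger from any state after at most six miscoordinations, with high probability.

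## 1. Introduction

A universal Turing machine runs every program, including programs that call the universal machine. One would like a universal communication device to have the same property. Once such a device is in circulation, other people will build their own devices out of it. Can it communicate with those?

We study this question in the model of Leshno and Sudan. Alice and Bob repeatedly choose one of two actions, and they **eventually coordinate** if with probability 1 their choices differ only finitely often. A strategy is **coordinateable** if from each of its states some partner eventually coordinates with it. It is **uniformly coordinateable** if one partner works for all states, with a bound on the number of miscoordinations that does not depend on the state. Given a countable set $O$ of strategies of either kind, Leshno and Sudan construct a randomized $U$ of the same kind that eventually coordinates with every member of $O\cup\{U,\bar U\}$. Here $\bar U$ is $U$ with the action labels exchanged.

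This guarantee adds just two strangers derived from $U$. We determine whether it can be extended to all programs that call $U$.

Our main result is that for uniform coordinateability it can. We construct a uniformly coordinateable $U$ that eventually coordinates with every uniformly coordinateable program having access to $U$ and to $O$ (Theorem 1). The program may sample $U$ on any histories, real or hypothetical, as often as it likes. More generally, we can let the number of miscoordinations that strangers require grow with time, at any rate fixed before $U$ is chosen. The strategy $U$ cannot be computable, but when $O$ is empty and the rate is computable it can be computed from the halting problem.

The restriction to a rate fixed in advance cannot be removed. A single program, given any $U$ as a subroutine, is coordinateable and yet coordinates with $U$ with probability at most $\varepsilon$ (Theorem 2). Thus the two notions, which give parallel theorems in the work of Leshno and Sudan, give opposite answers here.

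Finally we ask whether the positive result has an efficient counterpart. It does not, even if we only demand coordination with efficient strangers who have an efficient uniform partner (Theorem 3). Here efficient means probabilistic polynomial time, and the stranger's polynomial may depend on $U$. The result is unconditional. It is also tight, since any time-constructible superpolynomial running time suffices.

**1.1. Related and prior work.** The model is that of Leshno and Sudan, who build on Juba and Sudan (2008) and Goldreich et al. (2012). We take from them the division of play into stages, the random choice between active and passive roles, and the ending of stages by coin tosses. They show that a label neutral class of deterministic strategies contains no universal strategy for itself. Theorems 1–3 address the corresponding question for randomized computational classes.

The closest precedent for Theorem 1 is the solution of the grain of truth problem of Kalai and Lehrer (1993) by reflective oracles (Fallenstein et al. (2015), Leike et al. (2016), Wyeth et al. (2025)). The idea of resolving self-reference among randomized oracle machines by a Kakutani fixed point comes from that work. Those papers obtain convergence to approximate equilibrium for discounted payoffs. This does not give coordination, since mixing forever is an equilibrium. Our objective depends on the whole infinite play and is discontinuous. Theorem 2 shows that the difference matters, because it applies to reflective-oracle classes too.

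Loftin and Oliehoek (2022) defeat any learner, in terms of average payoff, by a partner who waits longer than the learner will. Theorem 2 uses this idea. Their partner is defined from quantiles of the learner's behavior and, as they note, need not be computable even if the learner is. Ours must work from sample runs alone.

The proof of Theorem 3 uses a hierarchy lemma for samplers. Such hierarchies were proved by delayed diagonalization by Watson (2014) and Itsykson et al. (2016). We prove the form we need by combining that method with the generator of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007), using a case analysis as in Oliveira and Santhanam (2017).

**1.2. Organization of this paper.** Two examples in Section 2 illustrate the difficulty, and Section 3 gives definitions. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. Section 7 concludes.

## 2. Strangers built from the device

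**Example 1.** Bob owns the same device as Alice, but his labels are the opposite of hers in exactly the prime-numbered periods. In general his strategy is neither $U$ nor $\bar U$.

**Example 2.** Bob asks for a password, which Alice gives by choosing the period in which to make one deliberate miscoordination. He runs his copy of her device many times and accepts only the password it used least often. After each failure he asks again, with a longer list of passwords.

One might add such strangers to $O$ and construct a new universal strategy. But Bob then runs the new strategy, and in Example 2 the password changes. Alice's strategy and the strangers it must handle have to be determined together.

## 3. Model and Definitions

Let $A=\{0,1\}$ and let $H=(A\times A)^*$ be the set of histories. Each player lists his or her own action first, and $h^\top$ denotes $h$ as seen by the other player. A **strategy** is a map $S:H\to[0,1]$ giving the probability of action 1. We take its states to be histories, and write $S|h$ for the strategy $g\mapsto S(hg)$.

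A **miscoordination** is a period in which the actions differ. A strategy is **universal** for a set if it eventually coordinates with every member. A set is **label neutral** if it is closed under exchanging 0 and 1 in both the histories and the actions of its members.

**Definition 1** (Leshno and Sudan). $S$ is **coordinateable** if for every $h$ some strategy eventually coordinates with $S|h$. It is **uniformly coordinateable** if there are a strategy $C$ and finite numbers $k(\varepsilon)$ such that, for all $h$ and $\varepsilon>0$, the play of $C$ against $S|h$ has at most $k(\varepsilon)$ miscoordinations with probability at least $1-\varepsilon$. We call $C$ a **uniform partner** of $S$. It is not told $h$.

**Definition 2.** The **cost** $\kappa_S(h)$ is the least $k$ such that some strategy has at most $k$ miscoordinations against $S|h$ with probability at least $1/2$. It is $\infty$ if there is no such $k$. For nondecreasing $f:\mathbb N\to\mathbb N$, we call $S$ **$f$-coordinateable** if there is a constant $k$ with $\kappa_S(h)\le f(|h|)+k$ for all $h$.

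Uniformly coordinateable strategies are $0$-coordinateable, and so are all deterministic strategies. A strategy is coordinateable exactly when all its costs are finite. Necessity is immediate. For sufficiency, follow a strategy witnessing the current cost and start over whenever that cost is exceeded. Each try is the last with probability at least $1/2$.

**Definition 3.** A **program over** a set $F$ of strategies is a probabilistic Turing machine with access to finitely many members of $F$. A call to $S'\in F$ on a history $g$ returns an independent bit that equals 1 with probability $S'(g)$. The program **computes** $S$ if on every input $h$ it outputs an action with probability 1, and outputs 1 with probability $S(h)$. The set of strategies so computed is $\langle F\rangle$. A class $\mathcal K$ is **closed** if $\langle\mathcal K\rangle=\mathcal K$.

For countable $F$, the class $\langle F\rangle$ is countable, closed and label neutral, and it contains all computable strategies.

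We also describe strategies by procedures with private memory. The **weight** $W(h)$ of a procedure is the probability that it plays its own actions in $h$ when fed the other player's actions in $h$. If the two players have weights $W$ and $W'$, then $h$ occurs with probability $W(h)W'(h^\top)$. Hence a procedure induces the same play as the strategy $h\mapsto W(h\cdot(1,0))/W(h)$, defined arbitrarily where $W(h)=0$.

We use one consequence of the conditional Borel–Cantelli lemma without further comment. On the event that a player plays a fresh fair coin in infinitely many periods, there are almost surely infinitely many miscoordinations.

## 4. Strangers with Subroutine Access: Positive Results

**Theorem 1.** *Let $O$ be a countable set of strategies and let $f:\mathbb N\to\mathbb N$ be nondecreasing. There is a strategy $U$ such that:*

*(a) $U$ is universal for the $f$-coordinateable members of $\langle O\cup\{U\}\rangle$.*

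*(b) $U$ is $f$-coordinateable, and it is uniformly coordinateable if $f\equiv0$.*

*(c) Against every coordinateable member of $\langle O\cup\{U\}\rangle$, $U$ has finitely many miscoordinations with positive probability.*

In each stage $U$ guesses the stranger's program and follows a plan suited to it. The plans determine $U$, which determines what the programs do, which determines the suitable plans. We therefore look for a fixed point.

The obstacle is that a plan's probability of failure is not continuous in $U$. We do not try to minimize that probability. We ask only that each of its finite approximations be at most $1/2$, and combine the violations into one continuous convex loss.

*Proof.* **Step 1: a family of strategies.** Enumerate as $(P_j,k_j)_{j\ge2}$ all pairs in which $k_j\in\mathbb N$ and $P_j$ is a program over $O$ with one additional, unspecified subroutine. The programs need not halt.

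Let $D=A^H$ be the compact space of deterministic strategies. Let $\Delta(D)$ be its Borel probability measures with the weak* topology, and put
$$X=\prod_{j\ge2,\ h\in H}\Delta(D).$$
This is a nonempty compact convex subset of a locally convex Hausdorff space.

Each $x\in X$ defines a procedure that runs in stages. A stage beginning at history $h$ draws a type $j\ge0$ with probability $\lambda_j=3\cdot4^{-j-1}$.

- Type 0 plays 0.
- Type 1 plays fair coins.
- Type $j\ge2$ draws a plan $d\in D$ from $x_{j,h}$ and applies it to the history of the stage.

The first $f(|h|)$ miscoordinations of the stage are free. After each later one, a fair coin decides whether the stage ends.

Let $W_x$ be the weight of this procedure and $U_x$ the corresponding strategy. The first stage may have type 1 and last throughout $h$, so $W_x(h)\ge\lambda_1 4^{-|h|}$.

To compute $W_x(h)$, condition on the types and the stage-ending coins, whose distribution does not depend on $x$. These fix the stage boundaries within $h$. The conditional weight is then a finite product of constants and of numbers $x_{j,g}(E)$ with $E\subseteq D$ clopen. So $W_x(h)$ is a uniformly convergent sum of continuous functions of $x$. It follows that $U_x(h)$ is continuous in $x$.

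**Step 2: the losses.** Fix $j\ge2$ and $h$, and let $K=f(|h|)+k_j$. Let $q_n^x(g,b)$ be the probability that $P_j$, with $U_x$ as its additional subroutine, outputs $b$ on input $g$ within $n$ steps. This is a polynomial in finitely many values of $U_x$, so it is continuous in $x$. It is nondecreasing in $n$.

Let $B_n$ be the finite set of histories $g=(a_0,b_0)\cdots(a_{m-1},b_{m-1})$ with $m\le n$ whose last period is their $(K+1)$-th miscoordination. Let $g_{<i}$ denote the first $i$ periods of $g$. Let $D_g$ be the clopen set of plans $d$ with $d(g_{<i})=a_i$ for all $i<m$. For $\mu\in\Delta(D)$ define
$$F_n(\mu,x)=\sum_{g\in B_n}\mu(D_g)\prod_{i<|g|}q_n^x\big((hg_{<i})^\top,b_i\big).$$

The function $F_n$ is jointly continuous, affine in $\mu$, and nondecreasing in $n$. It lies in $[0,1]$ because its terms are probabilities of disjoint events. If $P_j$ with subroutine $U_x$ computes a strategy $S$, monotone convergence gives
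$$\lim_n F_n(\mu,x)=\Pr\big[\,d\sim\mu\text{ has more than $K$ miscoordinations against }S|h^\top\big].\tag{1}$$

Define
$$L_{j,h}(\mu,x)=\sum_{n\ge1}2^{-n}\max\{F_n(\mu,x)-\tfrac12,\,0\}.$$
This loss is jointly continuous and is convex in $\mu$. It vanishes exactly when $\lim_nF_n(\mu,x)\le1/2$.

**Step 3: the fixed point.** Let
$$\Gamma(x)=\prod_{j,h}\operatorname*{arg\,min}_{\mu\in\Delta(D)}L_{j,h}(\mu,x).$$
The correspondence $\Gamma$ has nonempty convex values, and its graph is closed by joint continuity. Every such correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg (1952)). Choose $x\in\Gamma(x)$ and set $U=U_x$.

Suppose that $P_j$ with subroutine $U$ computes $S$, and that $\kappa_S(h^\top)\le f(|h|)+k_j$. Take a strategy witnessing this cost and draw its actions at all histories independently in advance. This gives a measure $\mu$ with $L_{j,h}(\mu,x)=0$, by (1). So the minimizer $x_{j,h}$ also has loss zero, and
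$$\Pr\big[\,d\sim x_{j,h}\text{ has at most $f(|h|)+k_j$ miscoordinations against }S|h^\top\big]\ge\tfrac12.\tag{2}$$

**Step 4: universality.** Let $S\in\langle O\cup\{U\}\rangle$ be $f$-coordinateable. Then for some $j$, inequality (2) holds at every $h$. Consider any stage, conditional on everything before it. With probability at least $\lambda_j\cdot\frac12\cdot2^{-k_j}$, it has type $j$, the event in (2) occurs, and its first $k_j$ stage-ending coins all say to continue. In that case the stage never ends.

This bound is the same for all stages, so almost surely there is a last stage. A stage almost surely cannot survive infinitely many miscoordinations. This proves (a).

For (c), choose $j$ so that $P_j$ computes $S$ and $k_j$ is the cost of $S$ at the empty history. Apply the same bound to the first stage.

**Step 5: the cost of $U$.** The strategy $U|h$ plays as the procedure does, conditioned on having produced $h$. Let its partner always play 0. Whatever the private state of the procedure, the current stage has at most $f(|h|)$ free miscoordinations left. With probability $\frac34\cdot\frac34>\frac12$, one of the next two stage-ending coins says to stop and the next type drawn is 0. A stage of type 0 has no miscoordinations with this partner. Hence $\kappa_U(h)\le f(|h|)+2$.

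If $f\equiv0$, each miscoordination is followed by a new stage of type 0 with probability $3/8$. The probability of more than $k$ miscoordinations is then at most $(5/8)^k$, for every $h$. This proves (b). □

**Corollary 1.** *Every countable set $O$ of uniformly coordinateable strategies lies in a countable closed class whose uniformly coordinateable members include a strategy that is universal for all of them.*

Indeed, take $f\equiv0$ and the class $\langle O\cup\{U\}\rangle$. Its uniformly coordinateable members form a label neutral set, so this extends Theorem 4 of Leshno and Sudan.

Theorem 1 also extends their Theorem 3. If $O=\{S_0,S_1,\dots\}$ consists of coordinateable strategies, then all of them are $f$-coordinateable for $f(t)=\max\{\kappa_{S_i}(h):i\le t,\ |h|\le t\}$.

**Proposition 1.** *No strategy satisfying Theorem 1(a) is computable. If $O$ is empty and $f$ is computable, then $U$ can be chosen so that its probabilities are computable from the halting problem.*

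*Proof.* The first claim is the classical diagonal argument. From approximations to the probabilities of $U$ within $1/6$, a deterministic strategy can always choose an action that $U$ plays with probability at most $2/3$. This strategy has cost 0 and does not eventually coordinate with $U$. If $U$ is computable, so is this strategy, contradicting (a).

For the second claim, code $x$ by interleaving binary expansions of the probabilities that its coordinates give to cylinders. From a code of $x$ we can compute $U_x$ and the losses to any precision, since all the series above have explicit tail bounds.

A binary sequence fails to code a fixed point in one of two ways. It may violate one of the linear identities defining a probability measure. Or it may satisfy $L_{j,h}(x_{j,h},x)>L_{j,h}(\mu,x)$ for some $j,h$ and some $\mu$ in a fixed computable dense subset of $\Delta(D)$. Either failure is detected from finitely many bits. So the codes of fixed points are the infinite paths of a computable binary tree. Its leftmost infinite path is computable from the halting problem. □

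Thus a stranger who could read a table of the probabilities of $U$ would defeat it. A uniformly coordinateable program that can only sample them cannot.

## 5. Strangers with Subroutine Access: Impossibility Results

Theorem 1 gives a strategy for every rate $f$. No strategy works for all rates at once, and the probability in part (c) has no positive lower bound.

**Theorem 2.** *For every $\varepsilon>0$ there is a program with the following property. Given any strategy $U$ as its subroutine, it computes a coordinateable strategy $S$, and the play of $U$ against $S$ has finitely many miscoordinations with probability at most $\varepsilon$. On a history of length $t$, the program takes polynomial time and uses $U$ only to run one fresh copy for at most $t$ periods.*

Bob asks Alice to name a number that her device almost never reaches. He cannot check this at once, since a simulated device may take arbitrarily long to finish its number, or never finish. So he accepts provisionally and keeps looking for a reason to withdraw.

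Let $N(h)$ be the integer whose binary expansion is 1 followed by the $2|h|$ bits of $h$. For a positive integer $a$, put
$$r(h)=a\,N(h)\,(N(h)+1),\qquad\text{so that}\qquad\sum_{h\in H}\frac1{r(h)}\le\frac1a.\tag{3}$$

*Proof.* Take $a\ge1/\varepsilon$. Bob plays $S$, and histories are written from his side.

The experiment $E(h,u)$ starts a fresh copy of $U$ and feeds it Bob's actions in $h$, followed by fair coins. It succeeds if the copy plays Alice's actions in $h$, followed by $1^u0$. Let $p_h(u)$ be its probability of success, and let $\tau_h(v)=\sum_{u\ge v}p_h(u)$. For fixed $h$ the numbers $p_h(u)$ are probabilities of disjoint events in a single run. Hence $\tau_h(0)\le1$ and $\tau_h(v)\to0$.

Play is divided into attempts. An attempt beginning at history $h$ has two phases.

1. *Bidding.* Bob plays fair coins up to and including the first period in which Alice plays 0. If she has played $1^v0$, her bid is $v$.
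2. *Trial.* In period $s=0,1,\dots$ of the trial, Bob runs $E(h,\,v+\lfloor s/r(h)\rfloor)$. He plays 1 if it succeeds and 0 otherwise. The attempt ends after the first trial period whose actions are not $(0,0)$.

The phase and the parameters $h,v,s$ can be read from the history. The experiment lasts at most $|h|+v+1+s$ periods, which is the length of the current history. This gives the stated resource bounds.

*$S$ is coordinateable.* From any history Alice can end the current attempt within two periods. When an attempt begins at $h$, she bids a $v$ with $r(h)\tau_h(v)\le1/2$ and then plays 0. Each $u\ge v$ is tested $r(h)$ times, so by a union bound the trial lasts forever with probability at least $1/2$. If it ends, she repeats. Almost surely some trial lasts forever.

*$U$ fails.* If there are infinitely many attempts, or a bidding phase never ends, then Bob plays infinitely many fair coins. So it suffices to bound the probability of an endless trial.

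The probability that an attempt begins at $h$ and has bid $v$ is at most $p_h(v)$. Given this, the trial is endless with probability at most
$$\prod_{u\ge v}(1-p_h(u))^{r(h)}\le e^{-r(h)\tau_h(v)}.$$
Since $p_h(v)=\tau_h(v)-\tau_h(v+1)$,
$$\sum_v p_h(v)\,e^{-r(h)\tau_h(v)}\le\sum_v\int_{\tau_h(v+1)}^{\tau_h(v)}e^{-r(h)y}\,dy\le\frac1{r(h)}.$$
Summing over $h$ and using (3) completes the proof. □

**Corollary 2.** *No closed class contains a strategy that is universal for all the coordinateable members of the class.*

## 6. Efficient Strategies: Impossibility Results

Call a strategy **efficient** if it is implemented by a probabilistic Turing machine, possibly with private memory, that always takes at most polynomially many steps in $t$ during period $t$. One might hope for an efficient strategy that coordinates with every efficient stranger who has an efficient uniform partner.

**Theorem 3.** *For every efficient $U$ and every $\varepsilon\in(0,1)$ there are efficient strategies $S$ and $C$ such that:*

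*(a) For every history $h$ and every $i\ge1$, the play of $C$ against $S|h$ has more than $5i+1$ miscoordinations with probability at most $\varepsilon^i$. In particular, $C$ is a uniform partner of $S$.*

*(b) The play of $U$ against $S$ has finitely many miscoordinations with probability at most $\varepsilon$.*

The diagonal argument of Proposition 1 does not apply directly. Sampling gives only estimates of the probabilities of $U$. When these fall near the rounding threshold, the stranger's action is random and no partner can follow it. Theorem 1 shows that this obstacle is real when $U$ is an arbitrary subroutine. We first use the efficiency of $U$ to find answers that it neglects, and then turn those answers into passwords.

**6.1. Neglected answers.** A **sampler** $Q$ is a probabilistic polynomial-time algorithm that on input $(1^N,1^n)$ outputs an element of $[n]=\{1,\dots,n\}$ or the symbol $\bot$. Write $Q_{N,n}(w)$ for the probability of output $w$.

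**Lemma 1.** *For every sampler $Q$ there is a sampler $R$ such that, for each fixed $N$, the ratios*
$$\rho_{N,n}(w)=\frac{R_{N,n}(w)+1/n}{Q_{N,n}(w)+1/n}\qquad(n\ge1,\ w\in[n])$$
*are unbounded.*

We use the following result of Trevisan and Vadhan (2007), which builds on Impagliazzo and Wigderson (2001). See also Oliveira and Santhanam (2017).

**Fact.** *Suppose $\mathsf{PSPACE}\not\subseteq\mathsf{BPP}$. For every integer $b\ge1$ there are maps $G_\ell:\{0,1\}^\ell\to\{0,1\}^{\ell^b}$, computable deterministically in time $2^{O(\ell)}$, with the following property. Say that a circuit distinguishes $G_\ell$ if its acceptance probabilities on a uniform string and on $G_\ell$ of a uniform seed differ by more than $1/10$. Then no probabilistic polynomial-time algorithm, given $1^\ell$, outputs a distinguishing circuit with probability at least $2/3$ for all large $\ell$.*

*Proof of Lemma 1.* Suppose first that $\mathsf{PSPACE}\subseteq\mathsf{BPP}$. The least $w$ minimizing $Q_{N,n}(w)$ is computable in polynomial space, so some sampler $R$ outputs it with probability at least $1/2$. For this $w$ we have $Q_{N,n}(w)\le1/n$, and so $\rho_{N,n}(w)\ge n/4$.

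Now suppose $\mathsf{PSPACE}\not\subseteq\mathsf{BPP}$. On input $(1^N,1^n)$, let $R$ do each of the following with probability $1/2$:

- Run $Q$ on $(1^N,1^{n^2})$.
- Choose $e\in[n]$ with probability $2^{-e}$, and run the $e$-th deterministic Turing machine for $n$ steps on the binary expansion of $n$.

If this yields an element of $[n]$, then $R$ outputs it. In all other cases it outputs $\bot$.

Fix $N$ and drop it from the notation. Suppose all ratios are at most $B$, where $B\ge1$. Put $q_n(w)=Q_n(w)+1/n$. The first branch of $R$ gives
$$q_n(w)\ge q_{n^2}(w)/(2B)\qquad\text{for }w\in[n].\tag{4}$$
The second gives
$$q_m(w)\ge2^{-e}/(2B)\tag{5}$$
whenever $e\le m$ and machine $e$ on input $m$ outputs $w\in[m]$ within $m$ steps.

Fix an integer $c>\log_2(2B)$ and write $n=\ell^c$. We claim that a deterministic algorithm running in time $2^{O(\ell)}$ finds $w_\ell\in[n]$ such that
$$q_n(w_\ell)\le8/n\qquad\text{for infinitely many }\ell.\tag{6}$$

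To see this, let $Z(y)\in[0,1]^n$ be the vector of empirical frequencies in polynomially many samples of $Q_n$, drawn using coins $y\in\{0,1\}^{\ell^b}$. For a suitable constant $b$, Hoeffding's inequality gives $\|Z(y)-Q_n\|_\infty\le1/n$ for at least $9/10$ of all $y$. Call such $y$ accurate.

Consider the algorithm that draws $y'$ and outputs the circuit accepting those $y$ with $\|Z(y)-Z(y')\|_\infty\le2/n$. By the Fact, for infinitely many $\ell$ there is an accurate $y'$ whose circuit does not distinguish $G_\ell$. That circuit accepts every accurate $y$, so it accepts $G_\ell(s)$ for at least $8/10$ of the seeds $s$. For those seeds, $\|Z(G_\ell(s))-Q_n\|_\infty\le3/n$.

For these $\ell$, the coordinatewise median of $Z(G_\ell(s))$ over all seeds is therefore within $3/n$ of $Q_n$. Let $w_\ell$ be the first coordinate minimizing the median. Then $Q_n(w_\ell)\le\min_wQ_n(w)+6/n\le7/n$, which proves (6).

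Now let $L=\lceil\log_2\ell\rceil$ and $m_\ell=n^{2^L}\ge\ell^\ell$. The numbers $m_\ell$ are strictly increasing. So a fixed machine $e$, on input $m_\ell$, can recover $\ell$ and output $w_\ell$ in time $2^{O(\ell)}$. For large $\ell$ this is at most $m_\ell$ steps. Apply (5) at $m_\ell$, and then apply (4) $L$ times. For all large $\ell$ we get
$$q_n(w_\ell)\ge2^{-e}(2B)^{-L-1}\ge2^{-e}(2B)^{-2}\,\ell^{-\log_2(2B)}.$$
This contradicts (6), because $c>\log_2(2B)$. □

**6.2. Passwords sent by timing.** Every message below is encoded in the time at which a single miscoordination occurs. This keeps the number of miscoordinations bounded.

*Proof of Theorem 3.* Use $r(h)$ from (3) with $a\ge3/\varepsilon$. Bob plays $S$ in attempts, each with the following phases. The estimates $\hat\rho$ are defined after the list and are drawn afresh at each use.

1. *Coin.* Bob plays one fair coin. Let $h$ be his history after this period, called the base of the attempt. Put $N=N(h)$ and $r=r(h)$.
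2. *Header.* Bob plays $0^N1$.
3. *Search.* In period $n=1,2,\dots$ of this phase, Bob plays 1 if $\max_w\hat\rho_{N,n}(w)\ge32r$, and 0 otherwise. His first 1, the signal, ends the phase and fixes $n$.
4. *Window.* Bob plays 0 for up to $n$ periods. If Alice first plays 1 in the $w$-th of them, the window closes and her answer is $w$. If she gives no answer, the attempt ends.
5. *Verdict.* If $\hat\rho_{N,n}(w)\ge2r$, Bob accepts by playing 0, and he plays 0 for the rest of the attempt. Otherwise he plays 1 and the attempt ends.

In addition, any 1 played by Alice outside the window ends the attempt at once. An accepted attempt ends in no other way.

The phase is read from the history, using Bob's recorded actions to identify signals and verdicts. So $S$ is defined at every history.

*The estimates.* Let $g(h,n)$ be the history consisting of $h$, its header, and a search with signal at $n$, with Alice playing 0 throughout the header and search. Define a sampler $Q$ on input $(1^{N(h)},1^n)$ as follows. Run a fresh copy of $U$, feeding it Bob's actions in $g(h,n)$ followed by $n$ zeros. Output $w\in[n]$ if the copy plays Alice's actions in $g(h,n)$ followed by $0^{w-1}1$. Otherwise, or if $N$ codes no history, output $\bot$. This definition does not involve $\hat\rho$.

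Take $R$ and $\rho$ from Lemma 1. With polynomially many samples in $N$ and $n$, we can estimate all the values $Q_{N,n}(w)$ and $R_{N,n}(w)$ within $1/(3n)$, except with probability $2^{-n}/r$. Substituting these estimates into $\rho$ defines $\hat\rho$. Outside the exceptional event, every $\hat\rho_{N,n}(w)$ is within a factor 2 of $\rho_{N,n}(w)$, and we call the estimate good. Estimates are needed only when the current time is at least $N+n$, so $S$ is efficient.

Since $\rho_{N,n}\le n+1$, Lemma 1 gives infinitely many $n$ with $\max_w\rho_{N,n}(w)\ge64r$. At each of them Bob signals with probability at least $1/2$. So almost surely no search lasts forever.

*Proof of (a).* The partner $C$ begins by playing 1 twice. If the first 1 falls in a window, the second falls in the verdict period and ends the attempt. Otherwise the first 1 ends the current attempt, and the second ends the next attempt in its coin period. Either way, a new attempt starts in the third period.

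From then on $C$ can track the phases, and it learns $N$ and $r$ from each header. It plays 0 outside windows. In the $w$-th period of a window it draws an estimate and plays 1 if $\hat\rho_{N,n}(w)\ge8r$. By then its own clock is at least $N+n$, so $C$ is efficient.

Suppose all estimates in an attempt are good. The signal implies that some $w$ has $\rho_{N,n}(w)\ge16r$, so $C$ answers. Its answer has true ratio at least $4r$, so Bob accepts. There are then no further miscoordinations.

The probability of a bad estimate in the search is at most $\sum_n2^{-n}/r=1/r$. In the window and verdict it is at most $(n+1)2^{-n}/r\le1/r$. So, whatever the past, each attempt is accepted with probability at least $1-2/r\ge1-\varepsilon$.

An accepted attempt has at most four miscoordinations: the coin, the end of the header, the signal and the answer. Any other attempt has at most five. If one of the first $i$ attempts is accepted, the total is at most $2+5(i-1)+4=5i+1$.

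*Proof of (b).* Every attempt contains a fair coin, and almost surely no search lasts forever. So it suffices to bound the probability that Bob ever accepts an answer of $U$.

Fix a base $h$. Let $\pi(n)$ be the probability that Bob's independent search tests first call for a signal at $n$, so that $\sum_n\pi(n)\le1$. Multiplying the two players' weights, the probability of base $h$, signal $n$ and answer $w$ is at most $\pi(n)Q_{N,n}(w)$.

We have
$$\sum_wQ_{N,n}(w)\,\rho_{N,n}(w)\le\sum_w\big(R_{N,n}(w)+1/n\big)\le2.$$
So the answers with $\rho_{N,n}(w)\ge r$ have total $Q_{N,n}$-probability at most $2/r$. Any other answer is accepted only if the verdict's estimate is bad, which has probability at most $1/r$. Acceptance with base $h$ therefore has probability at most $3/r(h)$. By (3), the total over all $h$ is at most $3/a\le\varepsilon$. □

*Remark.* The time bound is tight, by a clocked version of the construction in Theorem 4 of Leshno and Sudan. Let $T$ be time constructible, with $T(t)/t^c\to\infty$ for every $c$. A stage beginning at time $t$ starts probabilistic machine $e\le t$ afresh with probability $2^{-e}$ and follows it. It spends at most $T(t')$ steps on the simulation in period $t'$. If no machine was chosen or time runs out, it plays 0 for the rest of the stage. Each miscoordination ends the stage with probability $1/2$.

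Suppose machine $e$ is an efficient uniform partner of the stranger. In sufficiently late stages its simulation never runs out of time, so each such stage is the last with probability at least $2^{-e-1-k(1/2)}$. Hence time $O(T(t))$ suffices for all strangers who have an efficient uniform partner.

## 7. Concluding Remarks

Leshno and Sudan use randomization to break the symmetry between two identical devices. Theorem 1 shows that it can also protect a device from strangers who simulate it, provided their costs obey a growth rate fixed in advance. Theorem 2 shows that this proviso cannot be dropped.

The protection requires a noncomputable device. Among efficient devices, the asymmetry in computing power that Leshno and Sudan found for deterministic strategies survives randomization. To coordinate with every efficient stranger who has an efficient uniform partner, a device needs more than polynomial time.

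## References

Fallenstein, Benja, Jessica Taylor, and Paul Christiano, "Reflective oracles: A foundation for game theory in artificial intelligence," in *Logic, Rationality, and Interaction*, 2015.

Glicksberg, Irving L., "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, 1952, 3 (1).

Goldreich, Oded, Brendan Juba, and Madhu Sudan, "A theory of goal-oriented communication," *Journal of the ACM*, 2012, 59 (2).

Impagliazzo, Russell and Avi Wigderson, "Randomness vs time: Derandomization under a uniform assumption," *Journal of Computer and System Sciences*, 2001, 63 (4).

Itsykson, Dmitry, Alexander Knop, and Dmitry Sokolov, "Complexity of distributions and average-case hardness," in *Proceedings of ISAAC*, 2016.

Juba, Brendan and Madhu Sudan, "Universal semantic communication I," in *Proceedings of STOC*, 2008.

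Kalai, Ehud and Ehud Lehrer, "Rational learning leads to Nash equilibrium," *Econometrica*, 1993, 61 (5).

Leike, Jan, Jessica Taylor, and Benya Fallenstein, "A formal solution to the grain of truth problem," in *Proceedings of UAI*, 2016.

Leshno, Jacob D. and Madhu Sudan, "Universal communication via robust coordination," manuscript.

Loftin, Robert and Frans A. Oliehoek, "On the impossibility of learning to cooperate with adaptive partner strategies in repeated games," in *Proceedings of ICML*, 2022. arXiv:2206.10614.

Oliveira, Igor C. and Rahul Santhanam, "Pseudodeterministic constructions in subexponential time," in *Proceedings of STOC*, 2017. arXiv:1612.01817.

Trevisan, Luca and Salil Vadhan, "Pseudorandomness and average-case complexity via uniform reductions," *Computational Complexity*, 2007, 16 (4).

Watson, Thomas, "Time hierarchies for sampling distributions," *SIAM Journal on Computing*, 2014, 43 (5).

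Wyeth, Cole, Marcus Hutter, Jan Leike, and Jessica Taylor, "Limit-computable grains of truth for arbitrary computable extensive-form (un)known games," 2025. arXiv:2508.16245.
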